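\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{bm}

\newcommand{\s}{\bm{\varSigma}}
\newcommand{\sss}{\bm{S}}
\newcommand{\dl}{\bm{\varDelta}}
\newcommand{\xx}{\bm{x}}
\newcommand{\RR}{\bm{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pf}{\noindent{\it Proof}\ \ }
\newcommand{\epf}{\hfill\rule{5pt}{10pt}\medskip}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}

\title{Dimension-free estimation of the cumulative contribution rates and of the number of principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulative contribution rate $T_m$ is the share of the total variance carried by the $m$ largest population eigenvalues. We prove that the minimax risk for estimating $T_m$ from $n$ observations of dimension $p$ is of order $\min\{1,\sqrt{m/n}/\log(8m)\}$ for all $n$, $m$ and $p\geq 2m$. The rate is free of $p$, and the covariance matrix is arbitrary. One estimator attains it for all $m$ simultaneously, under every elliptically contoured distribution and also under a fourth moment condition. Consequently, order $m/\{\varepsilon\log(8m)\}^2$ observations are necessary and sufficient to decide, with margin $\varepsilon$, whether $m$ principal components explain a given share of the variance. With $o(m/\log^2m)$ observations the dimension cannot be approximated within any factor. We also prove that the sample cumulative rate is median-biased upwards for every covariance matrix and sample size, and that it misses the minimax rate.
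\end{abstract}
\noindent
MSC(2020) {\it Subject Classification}: Primary 62H25; Secondary 62H12, 62C20

\section{Introduction}
Let $\lambda_1\geq\cdots\geq\lambda_p>0$ be the eigenvalues of a population covariance matrix $\s$. The contribution rates, the cumulative contribution rates and the dimension at level $t\in(0,1)$ are
\begin{equation}
\tau_i=\frac{\lambda_i}{\tr\s},\qquad T_m=\sum_{i=1}^m\tau_i,\qquad m(t)=\min\{m:T_m\geq t\}.
\end{equation}
A standard procedure in principal component analysis fixes a cut-off $t^*$ and retains $m(t^*)$ components (Jolliffe (2002), Chapter 6). In practice $\tau_i$ is replaced by the sample contribution rate $d_i$. We call $D_m=d_1+\cdots+d_m$ the classical estimator and $\hat m^{(0)}=\min\{m:D_m\geq t^*\}$ the classical rule.

Sheena (2011) showed that the law of $\bm d=(d_1,\ldots,d_p)$ is common to all elliptically contoured distributions. He also showed that suitably weighted rates $\beta_id_i$, combined with the sample eigenvectors, improve on the unweighted ones under the entropy loss for the matrix. His simulations indicate that the classical rule keeps too few components and that the weights can overcorrect. Two questions lie behind this work, and a loss for the matrix does not reach them.
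\begin{enumerate}
\item How accurately can $T_m$ be estimated when nothing is assumed about $\s$?
\item How many observations does it take to decide the dimension $m(t^*)$?
\end{enumerate}
Dimension reduction is most useful when $p$ is far larger than $m(t^*)$, so the answers should be given in terms of $m$ rather than $p$.

Related work falls into three groups. The first studies the sample eigenvalues and the sample rates themselves, under conditions on the effective rank or the decay of the spectrum. See Bunea and Xiao (2015), Rei{\ss} and Wahl (2020), and Yao and Lopes (2021). Since $\hat m^{(0)}$ never exceeds the sample size $n$, the classical rule cannot find a dimension larger than $n$.

The second group estimates the whole population spectrum. El Karoui (2008), Mestre (2008), Ledoit and Wolf (2015) and Deitmar (2025) invert the Mar\v{c}enko--Pastur equation when $p$ and $n$ are comparable. Arizmendi et al.\ (2020) and Chhaibi et al.\ (2023) discuss the reduction of this inversion to a Cauchy deconvolution. Kong and Valiant (2017) estimate the moments of a bounded spectrum and obtain consistency with $n=o(p)$. In these results $n$ must grow with $p$. Moreover, a small error in the spectral distribution says little about $T_m$ when $m/p$ is small.

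The third group concerns other observation models in which the plug-in estimator is beaten by logarithmic factors. Examples are the sorted probabilities and the support size of a discrete distribution (Han et al.\ (2018), Wu and Yang (2019)) and the spectrum of a quantum state (Pelecanos et al.\ (2026), Wang (2026), Bakshi et al.\ (2026)). We know of no earlier determination of the minimax rate for $T_m$ over all covariance matrices.

The aim of this paper is to answer both questions up to constant factors. Put
\begin{equation}
\label{rate}
\rho_m=\frac{1}{\log(8m)}\sqrt{\frac mn},
\end{equation}
which is increasing in $m$. We prove that the minimax risk for $T_m$ is of order $\min(1,\rho_m)$ for all $n\geq1$, $m\geq1$ and $p\geq2m$.

The upper bound rests on the distribution that puts mass $\tau_j$ at the point $\sqrt{n\tau_j}$. On this scale, sampling distorts the spectrum over a bounded width, whatever $p$ and $\s$ are. A blur of width $\sigma$ changes $T_m$ by at most order $\sigma\sqrt{m/n}$, and analytic continuation reduces the width to order $1/\log m$. The continuation uses a contour integral of Mestre's type. The lower bounds use priors with matching moments, as in Lepski et al.\ (1999) and Cai and Low (2011).

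Section 2 treats the classical estimator, the new estimator and the lower bound, in that order. Section 3 deals with the dimension. Four lemmas are proved in the Appendix.

\section{Main Result}
\subsection{Framework}
We observe an $n\times p$ matrix $\bm Z$ with rows $\xx_1',\ldots,\xx_n'$. No relation between $n$ and $p$ is assumed. Let $l_1\geq\cdots\geq l_p\geq0$ be the eigenvalues of $\sss=\bm Z'\bm Z$, and let $d_i=l_i/\tr\sss$. If $\sss=\bm0$, put $\bm d=(1,0,\ldots,0)$. We consider two models, in each of which $\s$ is an arbitrary positive definite matrix.
\begin{itemize}
\item[(E)] $\bm Z$ has an elliptically contoured density $f(\tr\bm Z'\bm Z\s^{-1})|\s|^{-n/2}$.
\item[(Q)] The $\xx_i$ are independent copies of a vector $\xx$ with mean zero and covariance matrix $\s$, and
\begin{equation}
\label{Q}
\Var(\xx'\bm B\xx)\leq\kappa\tr(\bm B\s\bm B\s)\quad\text{for every symmetric }\bm B.
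\end{equation}
\end{itemize}
The normal distribution belongs to both models, with $\kappa=2$. Condition \eqref{Q} also holds when $\s^{-1/2}\xx$ has independent coordinates with bounded fourth moments.

Under (E), the direction of $\bm Z\s^{-1/2}$ in $R^{np}$ is uniform. Hence $\bm d$ has the same law as in the normal case, which is the invariance in Theorem 1 of Sheena (2011). A statement about a function of $\bm d$ that holds under (Q) therefore holds under (E).

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\kappa$ under (Q) and are absolute otherwise. We write $\norm{\cdot}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms. We write $\norm{\cdot}_{(m)}$ for the sum of the $m$ largest singular values, with zeros appended if necessary.

When we study functions of $\bm d$, we may rotate and rescale so that $\s=\diag(\tau_1,\ldots,\tau_p)$. We then use the notation
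$$
\dl=n^{-1}\sss-\s,\qquad s=n^{-1}\tr\sss,\qquad V_1=\sum_{j=1}^p|\varDelta_{jj}|,\qquad V_2=\norm{\dl}_F^2 .
$$
From \eqref{Q} we have $E|\xx|^4\leq1+\kappa$ and $\Var(\varDelta_{jj})\leq\kappa\tau_j^2/n$. Thus
\begin{equation}
\label{V12}
|s-1|\leq V_1,\qquad E[V_1]\leq\sqrt{\kappa/n},\qquad E[V_2]\leq(1+\kappa)/n .
\end{equation}
We also use the elementary formula
\begin{equation}
\label{variational}
T_m=\min_{t>0}\Bigl\{mt+\sum_{j=1}^p(\tau_j-t)_+\Bigr\},
\end{equation}
where the minimum is attained at $t=\tau_m$.

\subsection{Bias of the Sample Contribution Rates}
The inequality $E[D_m]\geq T_m$ is false in general. For $p=10$, $\tau_1=0.8$ and $\tau_2=\cdots=\tau_{10}$, the $n^{-1}$ term in the expansion of $E[d_1]$ in Sheena (2011) is negative. The corresponding inequality for the median is always true.

\begin{Thm}
\label{classical}
(i) Under (E), for every $\s$ and $1\leq m<\min(n,p)$,
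\begin{equation}
\label{median}
P\Bigl(\frac{1-D_m}{D_m}\leq\frac{n-m}{n-2/3}\cdot\frac{1-T_m}{T_m}\Bigr)\geq\frac12 .
\end{equation}
In particular, $P(D_m\geq T_m)\geq1/2$ for all $m$, and $P(\hat m^{(0)}\leq m(t^*))\geq1/2$ for all $t^*$.\\
(ii) Under (E) or (Q), $E|D_m-T_m|\leq C\sqrt{m/n}$. Under (E) with $p\geq2m$,
$$
\sup_{\s}E[D_m-T_m]\geq\frac16\min\Bigl(1,\sqrt{\frac mn}\Bigr).
$$
\end{Thm}
\pf (i) We use two known facts. First, let $F$ be a convex function of a standard normal vector, and let $\Phi$ be the standard normal distribution function. By the inequality of Ehrhard (1983), the quantile of $F$ at level $\Phi(z)$ is convex in $z$, and consequently $P(F\leq E[F])\geq1/2$ (Kwapie\'n (1994)). Second, the median of $\chi^2_n$ exceeds $n-2/3$ (Chen and Rubin (1986)).

We may assume $\bm Z\bm Z'=\sum_j\tau_j\bm g_j\bm g_j'$ with independent $\bm g_j\sim N_n(\bm0,\bm I)$. Let $\bm P$ be the projection onto the span of $\bm g_1,\ldots,\bm g_m$. Then
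$$
\sum_{i\leq m}l_i\geq A:=\sum_{j\leq m}\tau_j|\bm g_j|^2,\qquad
\sum_{i>m}l_i\leq B:=\sum_{j>m}\tau_j|(\bm I-\bm P)\bm g_j|^2 .
$$
The variable $B$ is independent of $\bm g_1,\ldots,\bm g_m$ and is a positive combination of independent $\chi^2_{n-m}$ variables.

Let $Q(z)$ be the quantile of $\chi_n^2$ at level $\Phi(z)$. For $j\leq m$ write $|\bm g_j|^2=Q(\xi_j)$ with $\xi_j$ standard normal. By the convexity of $Q$,
$$
A\geq A_0:=(n-2/3)T_m+Q'(0)\sum_{j\leq m}\tau_j\xi_j .
$$
Let $r$ be the right-hand side of the inequality inside \eqref{median}. Then $B-rA_0$ has mean zero and is distributed as a convex function of a standard normal vector. Hence $P(B\leq rA)\geq P(B\leq rA_0)\geq1/2$, which gives \eqref{median}. For $m\geq\min(n,p)$ we have $D_m=1$. The last claim follows on taking $m=m(t^*)$.

(ii) We have $|sD_m-T_m|\leq\norm{\dl}_{(m)}\leq\sqrt{mV_2}$, so the upper bound follows from \eqref{V12}.

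For the lower bound, let $p-2m$ eigenvalues tend to zero, so that it suffices to treat $\s=\bm I_{2m}$. Here $T_m=1/2$, and $D_m=1$ if $n\leq m$. Let $n>m$ and write $\bm Z=(\bm G_1,\bm G_2)$ with $n\times m$ blocks. Consider the projections whose diagonal blocks are $\bm I/2$ and whose off-diagonal blocks are $\bm O/2$ and $\bm O'/2$, with $\bm O$ orthogonal. Maximizing over them gives
$$
\norm{\sss}_{(m)}\geq\tfrac12\tr\sss+\norm{\bm G_1'\bm G_2}_{(m)} .
$$
By H\"older's inequality,
$$
E\norm{\bm G_1}_{(m)}\geq\frac{(E\tr\bm G_1'\bm G_1)^{3/2}}{\{E\tr(\bm G_1'\bm G_1)^2\}^{1/2}}=\frac{nm}{\sqrt{n+m+1}}\geq m\sqrt{n/3}.
$$
The matrix $\bm G_1'\bm G_2$ is distributed as $(\bm G_1'\bm G_1)^{1/2}\bm G_3$, where $\bm G_3$ is an independent $m\times m$ standard normal matrix. The mean of $(\bm G_1'\bm G_1)^{1/2}$ is a multiple of $\bm I$. Jensen's inequality and the last display, used also for $\bm G_3$, give $E\norm{\bm G_1'\bm G_2}_{(m)}\geq m\sqrt{nm}/3$. Finally, $\bm d$ is independent of $\tr\sss$, so $E[D_m]=E\norm{\sss}_{(m)}/(2mn)\geq1/2+\sqrt{m/n}/6$.
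\epf

The explicit weights of Sheena (2011) satisfy $\beta_i\geq n/(n+p)$, so they lower $D_m$ by at most $p/n$. For $\s=\bm I_{2m}$ and large $n/m$, a bias of order $\sqrt{m/n}$ therefore remains.

\subsection{New Estimator}
For $b>0$ let $\psi_b(y)=(1-b^2/y^2)_+$, with $\psi_b(0)=0$. Let $\xi$ have the density $K(y)$ proportional to $(y^{-1}\sin y)^6$, and put
$$
K_\sigma(y)=\sigma^{-1}K(y/\sigma),\qquad \psi_{b,\sigma}(y)=E[\psi_b(y+\sigma\xi)]=(\psi_b*K_\sigma)(y).
$$
The function $\psi_{b,\sigma}$ is even and entire. The second derivative of $\psi_b$ is the signed measure with atoms $2/b$ at $\pm b$ and density $-6b^2y^{-4}$ on $|y|>b$. Therefore
\begin{equation}
\label{psi2}
\int|\psi_b''|(dy)=8/b,\qquad\int|y|\,|\psi_b''|(dy)=10 .
\end{equation}

For a nonnegative definite matrix $\bm A$ with $\tr\bm A\leq2n$, define
$$
h_{\bm A}(\zeta)=\frac1n\tr\bm A(\bm A-\zeta^2\bm I)^{-1},\qquad w_{\bm A}(\zeta)=\zeta\{1-h_{\bm A}(\zeta)\}^{-1/2},
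$$
where the principal branch is taken. For a test function $\varphi$, define
\begin{align*}
J_{\bm A}(\varphi)&=\frac1n\tr\bm A\varphi(\bm A^{1/2}),\\
I_{\bm A}(\varphi)&=\frac1\pi\im\int_{-\infty+8i}^{\infty+8i}\varphi(w_{\bm A}(\zeta))\,w_{\bm A}(\zeta)\,h_{\bm A}(\zeta)\,\frac{dw_{\bm A}}{d\zeta}\,d\zeta .
\end{align*}
Our target is $J_{n\s}(\varphi)=\sum_j\tau_j\varphi(\sqrt{n\tau_j})$. The statistic $J_{\sss}$ is its plug-in estimate, and $I_{\sss}$ is a bias-corrected estimate.

We check that $I_{\bm A}$ is well defined. For $a\geq0$ and $\im\zeta>0$,
\begin{equation}
\label{basic}
|a-\zeta^2|=|\sqrt a-\zeta|\,|\sqrt a+\zeta|\geq(\im\zeta)\sqrt{a+|\zeta|^2},
\end{equation}
because each factor is at least $\im\zeta$ and their squares add up to $2(a+|\zeta|^2)$. On $\im\zeta\geq5$ we thus have $|h_{\bm A}|\leq2/(5|\zeta|)$ and $|w_{\bm A}-\zeta|\leq2/5$. By Cauchy's estimate, $|dw_{\bm A}/d\zeta|\leq2$ on $\im\zeta\geq5.5$. We apply $I_{\bm A}$ only to differences $\psi_{b,\sigma_1}-\psi_{b,\sigma_2}$, which are $O(|w|^{-4})$ on $|\im w|\leq12$ by \eqref{phi_bound} in the Appendix. Hence the integral converges, and its path may be moved to any height between $5.5$ and $11.5$.

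For each $m$, set
\begin{equation}
\label{tuning}
Y=\sqrt{n/m},\quad L=\lceil\log_2(2m)\rceil,\quad b_0=YL^{-6},\quad\sigma_1=600/L,\quad\sigma_2=600L^7 .
\end{equation}
With $\bm A=n\diag(d_1,\ldots,d_p)$, let
\begin{align}
\tilde T_m&=\inf_{b\geq b_0}\Bigl\{\frac{b^2}{Y^2}+J_{\bm A}(\psi_{b,\sigma_2})+I_{\bm A}(\psi_{b,\sigma_1}-\psi_{b,\sigma_2})\Bigr\},\\
\check T_m&=\max\{0,\min(D_m,\tilde T_m)\}.
\end{align}
Finally, let $\hat{\bm\tau}$ minimize $\max_m\rho_m^{-1}|\hat\tau_1+\cdots+\hat\tau_m-\check T_m|$ subject to $\hat\tau_1\geq\cdots\geq\hat\tau_p\geq0$ and $\sum_i\hat\tau_i=1$. This is a linear program, and we take its lexicographically first solution. The new estimator is $\hat T_m=\hat\tau_1+\cdots+\hat\tau_m$. It depends only on $n$ and $\bm d$.

\begin{Thm}
\label{upper}
Under (E) or (Q) there is a constant $C_0$ such that, for all $n$, $p$ and $\s$,
$$
E\Bigl[\max_{1\leq m\leq p}\rho_m^{-1}|\hat T_m-T_m|\Bigr]\leq C_0 .
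$$
The constant is absolute under (E) and depends only on $\kappa$ under (Q).
\end{Thm}

We prepare four lemmas, assuming (Q) and $\s=\diag(\tau_1,\ldots,\tau_p)$. The first controls the effect of smoothing. Put
$$
\Psi_0(b)=b^2/Y^2+J_{n\s}(\psi_b),\qquad\Psi_\sigma(b)=b^2/Y^2+J_{n\s}(\psi_{b,\sigma}).
$$
With $t=b^2/n$, formula \eqref{variational} says that $\Psi_0$ has minimum $T_m$, attained at $b_*=\sqrt{n\tau_m}$.

\begin{Lem}
\label{smooth}
For all $b,\sigma>0$ there is $b_1>b$ such that
$$
\Psi_\sigma(b_1)\leq\Psi_0(b)+C\sigma/Y,\qquad\Psi_0(b_1)\leq\Psi_\sigma(b)+C\sigma/Y .
$$
\end{Lem}
\pf Choose $\delta>0$ with $\delta(b+\delta)=\sigma Y$, and let $b_1=b+\delta$. Then $b_1^2-b^2\leq2\sigma Y$. The function $\psi_{b_1}$ is nondecreasing in $|y|$ and $2/b_1$-Lipschitz, and $\psi_{b_1}(|y|+\delta)\leq\psi_b(y)$. Hence, for all real $y$ and $v$,
$$
\psi_{b_1}(y+v)\leq\psi_b(y)+\frac{2}{b_1}(|v|-\delta)_+\leq\psi_b(y)+\frac{v^2}{2\sigma Y},
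$$
where we used $(|v|-\delta)_+\leq v^2/(4\delta)$. Apply this to $(y,v)=(y_j,\sigma\xi)$ and to $(y,v)=(y_j+\sigma\xi,-\sigma\xi)$, with $y_j=\sqrt{n\tau_j}$. Take expectations, using $E[\xi^2]<\infty$, and sum with the weights $\tau_j$.
\epf

The second lemma shows that the plug-in estimate is adequate at the coarse scale $\sigma_2$.

\begin{Lem}
\label{coarse}
For all $b,\sigma>0$,
$$
|J_{\sss}(\psi_{b,\sigma})-J_{n\s}(\psi_{b,\sigma})|\leq C\{V_1+nV_2/(b\sigma)\}.
$$
\end{Lem}
\pf Let $\psi=\psi_{b,\sigma}$ and $g(a)=a\psi(\sqrt a)$. With $y=\sqrt a$,
$$
g'(a)=\psi(y)+\tfrac12y\psi'(y),\qquad g''(a)=\tfrac34y^{-1}\psi'(y)+\tfrac14\psi''(y).
$$
Since $\psi'(0)=0$, \eqref{psi2} gives $|g''|\leq\sup|\psi''|\leq C/(b\sigma)$. Next,
$$
y\psi'=(y\psi_b')*K_\sigma+\psi_b'*(yK_\sigma).
$$
Here $|y\psi_b'|\leq2$, $\int|\psi_b'|=2$ and $|yK_\sigma|\leq C$, so $|g'|\leq C$.

Write $\sss=\bm H\diag(l_1,\ldots,l_p)\bm H'$ with $\bm H$ orthogonal, and let $a_j=n\tau_j$. Then
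$$
\tr g(\sss)-\tr g(n\s)-n\sum_jg'(a_j)\varDelta_{jj}=\sum_{i,j}H_{ji}^2\{g(l_i)-g(a_j)-g'(a_j)(l_i-a_j)\}.
$$
The claim follows from Taylor's formula and the identity $\sum_{i,j}H_{ji}^2(l_i-a_j)^2=n^2V_2$.
\epf

The third lemma is the main step. It is a form of the Mar\v{c}enko--Pastur equation whose error involves neither $p$ nor the shape of the spectrum.

\begin{Lem}
\label{fine}
There is a random variable $V_3\geq0$ with $E[V_3]\leq C/\sqrt n$ and the following property. On the event $\{s\leq2\}$, for all $b>0$ and all $0<\sigma_1\leq\sigma_2$, the function $\varphi=\psi_{b,\sigma_1}-\psi_{b,\sigma_2}$ satisfies
$$
|I_{\sss}(\varphi)-J_{n\s}(\varphi)|\leq C(1+b^{-1})(\sigma_1^{-1}+\sigma_2^5)\,e^{72/\sigma_1}\,V_3 .
$$
\end{Lem}

The fourth lemma covers the case where $\tau_m$ is much smaller than $1/m$. For $\theta>0$, let $\bm B_\theta$ be the diagonal matrix with entries $\min(1,\theta/\tau_j)^{1/2}$, and let $\dl_\theta=\bm B_\theta\dl\bm B_\theta$.

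\begin{Lem}
\label{small}
We always have $sD_m\geq T_m-V_1$. If $\tau_m\leq\theta$, then $sD_m\leq T_m+V_1+\norm{\dl_\theta}_{(m)}$. For all $\theta>0$ and all integers $k\geq1$,
$$
E\norm{\dl_\theta}_{(k)}\leq C\sqrt{k/n}\,\{\theta^{1/2}+(k\theta)^{1/4}+(k/n)^{1/4}\}.
$$
\end{Lem}

Lemmas \ref{fine} and \ref{small} are proved in the Appendix.

\medskip
\noindent{\it Proof of Theorem \ref{upper}}\ \ For each integer $L\geq1$, put $m_L=2^{L-1}$ and $\theta_L=4L^{-12}/m_L$. Define
$$
V_4=\sum_{L:\,m_L/n\leq2L^{-22}}L\sqrt{n/m_L}\,\norm{\dl_{\theta_L}}_{(m_L)} .
$$
By Lemma \ref{small}, $E[V_4]\leq C\sum_LL^{-2}$. Hence
$$
V=1+\sqrt nV_1+nV_2+\sqrt nV_3+V_4
$$
satisfies $E[V]\leq C$. Fix $m$ and use the notation \eqref{tuning}. We shall show that
\begin{equation}
\label{goal}
|\check T_m-T_m|\leq CV/(YL).
\end{equation}
This suffices for two reasons. We have $1/(YL)\leq C\rho_m$. Also $\bm\tau$ is feasible in the linear program, so passing from $\check T$ to $\hat T$ at most doubles the maximal weighted error.

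Note that $V_1\leq V/(Y\sqrt m)\leq CV/(YL)$. Both $\check T_m$ and $T_m$ lie in $[0,1]$. So \eqref{goal} is clear if $YL<1$. It is also clear if $s\notin[1/2,2]$, because then $V_1\geq1/2$. Assume from now on that $YL\geq1$ and $1/2\leq s\leq2$.

The matrix $\bm A$ has the same eigenvalues as $\sss/s$. Substitute $\zeta\to\zeta/\sqrt s$ and move the path back to height $8$. Since $\psi_{b,\sigma}(y/\sqrt s)=\psi_{b\sqrt s,\sigma\sqrt s}(y)$, we obtain
$$
s\tilde T_m=\inf_{b\geq\sqrt sb_0}\{b^2/Y^2+J_{\sss}(\psi_{b,\bar\sigma_2})+I_{\sss}(\psi_{b,\bar\sigma_1}-\psi_{b,\bar\sigma_2})\},\qquad\bar\sigma_i=\sqrt s\,\sigma_i .
$$
In this range $b\bar\sigma_2\geq YL$, $b^{-1}\leq CL^7$ and $e^{72/\bar\sigma_1}\leq2^{L/4}$. By Lemmas \ref{coarse} and \ref{fine}, the expression in braces differs from $\Psi_{\bar\sigma_1}(b)$ by at most
$$
C\{V_1+nV_2/(YL)+L^{42}2^{L/4}V_3\}\leq CV/(YL).
$$
Here we used $L^{42}2^{L/4}\leq C\sqrt m/L$.

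The second inequality of Lemma \ref{smooth} now gives $s\tilde T_m\geq T_m-CV/(YL)$. By Lemma \ref{small}, the same lower bound holds for $sD_m$.

For an upper bound, apply the first inequality of Lemma \ref{smooth} with $b=\max(b_*,\sqrt2b_0)$. This gives $s\tilde T_m\leq\Psi_0(b)+CV/(YL)$. There are three cases.
\begin{enumerate}
\item If $b_*\geq\sqrt2b_0$, then $\Psi_0(b)=T_m$.
\item Suppose $b_*<\sqrt2b_0$ and $Y\leq L^{11}$. Since $\psi_b$ decreases in $b$, we have $\Psi_0(b)\leq T_m+2L^{-12}\leq T_m+2/(YL)$.
\item Suppose $b_*<\sqrt2b_0$ and $Y>L^{11}$. Since $m\leq m_L<2m$, we have $\tau_m\leq\theta_L$ and $m_L/n\leq2L^{-22}$. Lemma \ref{small} then gives $sD_m\leq T_m+V_1+\sqrt2V_4/(YL)$.
\end{enumerate}
In every case $|s\min(D_m,\tilde T_m)-T_m|\leq CV/(YL)$. Dividing by $s$ and using $|s-1|\leq V_1$, we obtain \eqref{goal}.
\epf

\subsection{Lower Bound}
\begin{Thm}
\label{lower}
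Let the rows of $\bm Z$ be independent $N_p(\bm0,\s)$. For all $n\geq1$, $m\geq1$ and $p\geq2m$,
$$
c\min(1,\rho_m)\leq\inf_{\hat T}\sup_{\s}E|\hat T-T_m|\leq C\min(1,\rho_m),
$$
where the infimum is over all estimators based on $\bm Z$.
\end{Thm}

By Theorem \ref{upper}, the minimax rate is the same over the whole of (E), and over (Q) with $\kappa\geq2$.

We use priors of the form
\begin{equation}
\label{prior}
\s=\bm O\diag(a_1,\ldots,a_N,\bm I_r,\bm F)\bm O' .
\end{equation}
Here $a_1,\ldots,a_N$ are independent with a finitely supported law $\pi_i$ on $(0,2)$, where $i=0$ or $1$. The matrix $\bm O$ is an independent uniformly distributed orthogonal matrix, and $\bm F$ is a fixed positive diagonal block, possibly empty. Let $P_i$ be the resulting law of $\bm Z$, and write ${\rm TV}$ for the total variation distance. The next two lemmas are proved in the Appendix.

\begin{Lem}
\label{mixture}
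Suppose that $\pi_0$ and $\pi_1$ have the same moments up to order $M$.\\
(i) If both are supported in $[1-h,1+h]$ with $h=\frac14\min(1,\sqrt{r/n})$, then ${\rm TV}(P_0,P_1)\leq N4^{-M}$.\\
(ii) If $r=8n$ and $6\leq M\leq n$, then ${\rm TV}(P_0,P_1)\leq CN2^{-M/2}\int a\,d(\pi_0+\pi_1)$.
\end{Lem}

\begin{Lem}
\label{pair}
Let $M$ be an even integer and let $k_0\in\{1,\ldots,M\}$. There are finitely supported laws $\pi_0,\pi_1$ on $[0,1]$ with the same moments up to order $M$, and a number $t\in[0,1]$, such that
$$
\int a\,d\pi_i\leq C\frac{k_0^2}{M^2},\qquad\frac{(k_0-1)^2}{4M^2}\leq t\leq C\frac{k_0^2}{M^2},\qquad\Bigl|\int(a-t)_+\,d(\pi_1-\pi_0)\Bigr|\geq c\frac{k_0}{M^2}.
$$
\end{Lem}

\noindent{\it Proof of Theorem \ref{lower}}\ \ The upper bound follows from Theorem \ref{upper}. For the lower bound, first let $m\geq m_0$, where $m_0$ is a large absolute constant. Put $M=2\lceil2\log_2m\rceil$ and $N=\lfloor m/4\rfloor$. We construct two priors \eqref{prior} on matrices of order at most $2m$, and a number $t>0$, with the following properties. The symbol $o(\cdot)$ refers to $m\to\infty$, uniformly in $n$.
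\begin{itemize}
\item[(P1)] At least $m$ eigenvalues equal $t$, and at most $m-1$ exceed $t$. Hence $\norm{\s}_{(m)}=mt+\sum_j(\lambda_j-t)_+$.
\item[(P2)] The prior mean $U$ of $\tr\s$ is the same for both priors, and $U\leq Cmt$.
\item[(P3)] The prior means $U_0,U_1$ of $\norm{\s}_{(m)}$ satisfy $\varGamma:=|U_1-U_0|\geq c\min(1,\rho_m)U$.
\item[(P4)] The prior standard deviations of $\tr\s$ and $\norm{\s}_{(m)}$ are $o(\varGamma)$, and ${\rm TV}(P_0,P_1)=o(1)$.
\end{itemize}
Affine maps preserve the equality of moments, so we may apply them to the laws in Lemma \ref{pair}.

{\it Case $n>m/32$.} Take $r=m$, $k_0=M$ and $\bm F$ empty. Let $h$ be as in Lemma \ref{mixture} (i), so that $h\geq c\sqrt{m/n}$. Apply the map $a\mapsto1+h(a-t)$, which sends the threshold of Lemma \ref{pair} to $1$. Then $U\leq2m$ and $\varGamma\geq cNh/M$, while the standard deviations are at most $h\sqrt N$. Lemma \ref{mixture} (i) completes (P4).

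{\it Case $m/M^2\leq n\leq m/32$.} Take $r=8n$ and $k_0=\lceil M\sqrt{n/m}\rceil$. Shift the laws and the threshold by $M^{-2}$, so that $cn/m\leq t\leq Cn/m$, and take $\bm F=t\bm I_m$. Then $N+r\leq m/2$, $U\leq Cn$ and $\varGamma\geq c\sqrt{nm}/M\geq cm/M^2$. The standard deviations are at most $\sqrt N$. Lemma \ref{mixture} (ii) completes (P4).

{\it Case $n<m/M^2$.} Use the priors just built for the sample size $\lceil m/M^2\rceil$, for which $\varGamma\geq cU$. Discarding observations cannot increase the total variation distance.

To reach dimension $p$, we append sufficiently small fixed eigenvalues. By Chebyshev's inequality, with probability at least $0.95$ under the $i$th prior, both $\tr\s$ and $\norm{\s}_{(m)}$ are within $\varGamma/8$ of their means. On this event
\begin{equation}
\label{separation}
\Bigl|T_m-\frac{U_i}{U}\Bigr|=\frac{|(\norm{\s}_{(m)}-U_i)+T_m(U-\tr\s)|}{U}\leq\frac{\varGamma}{4U}.
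\end{equation}
Any estimator gives a test of $P_0$ against $P_1$, by comparison with $(U_0+U_1)/(2U)$. The two error probabilities of this test add up to at least $1-{\rm TV}(P_0,P_1)\geq0.9$. Thus, under one of the priors, the estimation error is at least $\varGamma/(4U)$ with probability at least $0.4$. The lower bound follows from (P3).

For $m<m_0$, compare $\bm I_{m+1}$ with $\diag(1+1/(4\sqrt n),\bm I_m)$, again with small eigenvalues appended. The Kullback--Leibler divergence of the two samples is at most $1/64$, and the values of $T_m$ differ by at least $c/\sqrt n$. Pinsker's inequality finishes the proof.
\epf

\section{Estimation of Dimension}
\subsection{Sufficient Sample Size}
The dimension $m(t^*)$ jumps when some $T_m$ crosses $t^*$. We therefore judge a rule by whether it falls between $m(t^*-\varepsilon)$ and $m(t^*+\varepsilon)$. For $0<\alpha<1$, define
$$
\hat m=\min\{m:\hat T_m\geq t^*\},\qquad\bar m=\min\{m:\hat T_m\geq t^*+C_0\rho_m/\alpha\},
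$$
with $\bar m=p$ if the second set is empty. The rule $\bar m$ guards against underestimation, which Sheena (2011) regards as the more harmful error.

\begin{Thm}
\label{dimension}
Assume (E) or (Q). For all $n$, $p$ and $\s$, both of the following hold on an event of probability at least $1-\alpha$.\\
(i) $\bar m\geq m(t^*)$.\\
(ii) Let $0<\varepsilon<\min(t^*,1-t^*)$ and $m_+=m(t^*+\varepsilon)$. If
\begin{equation}
\label{sample_size}
n\geq\frac{4C_0^2}{\alpha^2}\cdot\frac{m_+}{\varepsilon^2\log^2(8m_+)},
\end{equation}
then $m(t^*-\varepsilon)\leq\hat m\leq\bar m\leq m(t^*+\varepsilon)$.
\end{Thm}
\pf By Theorem \ref{upper} and Markov's inequality, with probability at least $1-\alpha$ we have $|\hat T_m-T_m|\leq C_0\rho_m/\alpha$ for all $m$. Then $T_{\bar m}\geq t^*$, which is (i). Under \eqref{sample_size}, $C_0\rho_m/\alpha\leq\varepsilon/2$ for all $m\leq m_+$. Hence $\hat m\leq\bar m\leq m_+$ and $T_{\hat m}\geq t^*-\varepsilon/2$.
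\epf

Neither rule uses $m_+$ or $\varepsilon$. For fixed $\varepsilon$, they locate dimensions as large as order $n\log^2n$, although $\sss$ has rank at most $n$.

\subsection{Necessary Sample Size}
We call two sets of covariance matrices {\it indistinguishable} if no test between them, based on $n$ normal observations, has both maximal error probabilities at most $1/3$.

\begin{Thm}
\label{necessary}
There are absolute constants $c,C>0$ with the following properties.\\
(i) Let $v=t^*(1-t^*)$, $0<\varepsilon\leq cv$ and $m\geq1$. If $n\leq cv^2m/\{\varepsilon\log(8m)\}^2$, then for some $p\leq Cm/v$ the sets $\{T_m\geq t^*+\varepsilon\}$ and $\{T_m\leq t^*-\varepsilon\}$ are indistinguishable.\\
(ii) Let $0<\gamma<1/2$, let $m$ be sufficiently large in terms of $\gamma$, and let $m_1\geq m$ be arbitrary. If $n\leq c\gamma^2m/\log^2m$, then for some $p$ the sets $\{T_m\geq1-\gamma\}$ and $\{T_{m_1}\leq\gamma\}$ are indistinguishable.
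\end{Thm}

Part (i) shows that the order of \eqref{sample_size} cannot be improved. Part (ii) shows that asking for a rougher answer does not help. With $o(m/\log^2m)$ observations, one cannot tell whether $m$ components explain at least $99\%$ of the variance or $m^{100}$ components explain at most $1\%$.

\medskip
\pf (i) For $m\geq m_0$, take the priors satisfying (P1)--(P4), and put $\bar U=(U_0+U_1)/2\in[t,U]$. We enlarge $\bm F$ in two ways. First we add the single eigenvalue $g=t^*U/v-\bar U+t\geq t$. Then we add eigenvalues not exceeding $t$ whose sum is $U/v-U-g>0$. By (P2), at most $Cm/v$ of them are needed.

The formula in (P1) remains valid, and $\varGamma$ and (P4) are unaffected. The mean trace becomes $U/v$, and the midpoint of the two means of $\norm{\s}_{(m)}$ becomes $t^*U/v$. By \eqref{separation}, each prior gives probability at least $0.95$ to one of the two sets, provided that $\varepsilon\leq v\varGamma/(4U)$. By (P3), this follows from the assumptions when $c$ is small. The two maximal error probabilities of any test then add up to at least $0.8$.

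For $m<m_0$, take $p=\lceil4m/t^*\rceil$ and $\s=\diag(\lambda,\bm I_{p-1})$. For $|T-t^*|\leq v/4$, the equation $T_m=T$ is solved by $\lambda=(pT-m+1-T)/(1-T)\geq1$, and $|d\log\lambda/dT|\leq C/v$. The samples for $T=t^*\pm\varepsilon$ thus have Kullback--Leibler divergence at most $Cn\varepsilon^2/v^2$. This is small when $c$ is small.

(ii) We use Chebyshev extrapolation, in the spirit of Wu and Yang (2019). We may assume $n=\lfloor c\gamma^2m/\log^2m\rfloor$. Put
$$
M=2\lceil2\log_2m\rceil,\qquad b=\gamma/(100M^2),\qquad W=40n/\gamma .
$$
Let $z_0,\ldots,z_M$ be the extremal points of the Chebyshev polynomial of degree $M$ for the interval $[b,1]$. For a small $u\in(0,b)$, let $\omega_k$ be the Lagrange weights, so that $q(u)=\sum_k\omega_kq(z_k)$ for every polynomial $q$ of degree at most $M$. The weights add up to one and alternate in sign. Taking $q$ to be the Chebyshev polynomial gives
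$$
\sum_k|\omega_k|\leq\cosh(2M\operatorname{artanh}\sqrt b)\leq1+\gamma/40 .
$$
The measures
$$
\nu_1=\sum_k(\omega_k)_+\delta_{z_k},\qquad\nu_0=\delta_u+\sum_k(-\omega_k)_+\delta_{z_k}
$$
have the same moments up to order $M$ and total mass at most $2$. Moreover, $\nu_0([b,1])\leq\gamma/80$.

Choose an integer $N\geq\max(2W/u,m_1)$. Let $\pi_i$ be the measure $W\nu_i(da)/(Na)$, completed to a probability by an atom at $0$. Shift both laws by $N^{-2}$, and use \eqref{prior} with $r=8n$ and $\bm F$ empty. Lemma \ref{mixture} (ii) gives ${\rm TV}(P_0,P_1)\leq CWm^{-2}=o(1)$, whatever $u$ and $N$ are. The shift adds only $1/N$ to the trace. Below, $a_j$ refers to the value before the shift.

Under $\pi_1$, the number of nonzero $a_j$ has mean at most $2W/b$, which is at most $m/40$ when $c$ is small. With probability at least $0.95$, this number is at most $m/2$. Since $8n\leq m/2$, we then have $1-T_m\leq1/(8nN)\leq\gamma$.

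Under $\pi_0$, the sum of the $a_j$ lying in $[b,1]$ has mean at most $\gamma W/80$. It is therefore at most $\gamma W/4$ with probability at least $0.95$. The sum of the $a_j$ equal to $u$ has mean $W$ and variance at most $uW$. For small $u$, it is at least $0.9W$ with probability at least $0.95$. On these two events, for small $u$,
$$
T_{m_1}\leq\frac{8n+\gamma W/4+m_1u+1/N}{0.9W}\leq\gamma .
$$
The two maximal error probabilities of any test thus add up to at least $0.85-o(1)$.
\epf

\section{Conclusion}
The results of this paper are as follows.
\begin{enumerate}
\item Under every elliptically contoured distribution, the sample cumulative contribution rate is median-biased upwards. For $p\geq2m$, its maximal risk is of order $\min(1,\sqrt{m/n})$.
\item For $p\geq2m$, the minimax risk is of order $\min\{1,\sqrt{m/n}/\log(8m)\}$. One function of the sample contribution rates attains it for all $m$, with no condition on $\s$.
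\item Deciding with margin $\varepsilon$ whether $m$ components suffice takes order $m/\{\varepsilon\log(8m)\}^2$ observations, however many variables there are. Even an arbitrarily rough decision takes order $m/\log^2m$.
\end{enumerate}
These results concern orders of magnitude. The constants in \eqref{tuning} were chosen to keep the proof short, and we make no claim about the performance of the estimator for moderate $m$. The sharp constants, and the minimax rate for $m$ close to $p$, are not determined here.

\section{Appendix}
\subsection{Proof of Lemma \ref{fine}}
{\it Step 1: the test function.} For complex $w$ we have $|w^{-1}\sin w|\leq2e^{|\im w|}/(1+|w|)$. Put $B=(\sigma_1^{-1}+\sigma_2^5)e^{72/\sigma_1}$. On $|\im w|\leq12$, both $|K_{\sigma_1}(w)|$ and $|K_{\sigma_2}(w)|$ are then at most $CB(1+|w|)^{-6}$. The entire function
$$
\Lambda(w)=\int_0^\infty y\,(K_{\sigma_1}-K_{\sigma_2})(w-y)\,dy
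$$
satisfies $\Lambda''=K_{\sigma_1}-K_{\sigma_2}$. For real $w$ it equals $(E|w-\sigma_1\xi|-E|w-\sigma_2\xi|)/2$, so it is even. The bound $|\Lambda(w)|\leq CB(1+|\re w|)^{-4}$ is immediate for $\re w\leq0$, and by evenness it holds on the whole strip. Two integrations by parts give $\varphi=\psi_b''*\Lambda$. Hence
\begin{equation}
\label{phi_bound}
|\varphi(w)|\leq CB\int(1+|\re w-y|)^{-4}\,|\psi_b''|(dy),\qquad|\im w|\leq12 .
\end{equation}

{\it Step 2: reduction.} Write $\zeta=u+8i$, $z=\zeta^2$, $h=h_{\sss}(\zeta)$ and $\bar h=E[h]$. With $y_j=\sqrt{n\tau_j}$,
$$
w\,h_{n\s}(w)=\frac12\sum_j\tau_j\Bigl(\frac1{y_j-w}+\frac1{-y_j-w}\Bigr).
$$
The function $\varphi$ is even, and it is real on the real line. By Cauchy's formula,
$$
J_{n\s}(\varphi)=\frac1\pi\im\int\varphi(w)\,w\,h_{n\s}(w)\,dw
$$
along $\im w=8$. On $\{s\leq2\}$, this path may be replaced by the curve $w_{\sss}(u+8i)$. Therefore
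\begin{equation}
\label{error_rep}
I_{\sss}(\varphi)-J_{n\s}(\varphi)=\frac1\pi\im\int\varphi(w_{\sss})\,w_{\sss}\,e\,\frac{dw_{\sss}}{d\zeta}\,du,\qquad e=h-h_{n\s}(w_{\sss}).
\end{equation}

By \eqref{basic}, both $\bar h$ and, on $\{s\leq2\}$, $h$ lie in the disc $|g|\leq1/(4|\zeta|)$. For $g$ in this disc, the point $w_g=\zeta(1-g)^{-1/2}$ is within $1/4$ of $\zeta$. Again by \eqref{basic},
$$
\Bigl|\frac{d}{dg}h_{n\s}(w_g)\Bigr|\leq\frac{1}{|1-g|}\sum_j\frac{\tau_j|w_g|^2}{|n\tau_j-w_g^2|^2}\leq1 .
$$
Hence $|e|\leq2|h-\bar h|+|\bar h-h_{n\s}(w_{\bar h})|$. We prove below that
\begin{gather}
\sup_uE|h-\bar h|^2+\int E|h-\bar h|^2\,du\leq C/n,\label{variance}\\
\sup_u|\bar h-h_{n\s}(w_{\bar h})|\leq C/\sqrt n .\label{bias}
\end{gather}
Given these bounds, put $V_3=2(\int|h-\bar h|^2du)^{1/2}+C/\sqrt n$. Then $E[V_3]\leq C/\sqrt n$, and the integral of $|e|$ over every unit interval is at most $V_3$. Split \eqref{error_rep} into unit intervals and apply \eqref{phi_bound}. The result is at most
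$$
CBV_3\int\sum_{k=-\infty}^{\infty}\frac{1+|k|}{(1+|k-y|)^4}\,|\psi_b''|(dy)\leq CBV_3\int(1+|y|)\,|\psi_b''|(dy).
$$
The lemma now follows from \eqref{psi2}.

{\it Step 3: proof of \eqref{variance}.} Let $\RR=(\sss-z\bm I)^{-1}$ and $\RR_k=(\sss-\xx_k\xx_k'-z\bm I)^{-1}$. By \eqref{basic}, their operator norms are at most $1/(8|\zeta|)\leq1/64$. We have
$$
nh=p+z\tr\RR,\qquad\RR-\RR_k=-\RR\xx_k\xx_k'\RR_k .
$$
Write $\xx=\xx_1$. The Efron--Stein inequality gives
$$
E|h-\bar h|^2\leq n^{-1}E|z\,\xx'\RR_1\RR\xx|^2\leq n^{-1}E\bigl[|\xx|^2\,|\zeta\RR_1\xx|^2\bigr].
$$
The eigenvalues of $\zeta\RR_1$ have the form $\{(\sqrt a-\zeta)^{-1}-(\sqrt a+\zeta)^{-1}\}/2$ with $a\geq0$. They are bounded by $1/8$, and their squared moduli have integral at most $\pi/8$ in $u$. Since $E|\xx|^4\leq1+\kappa$, \eqref{variance} follows.

{\it Step 4: proof of \eqref{bias}.} We use the leave-one-out method of Silverstein (1995), with bounds that involve only $\tr\s=1$. Put
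$$
q_k=\xx_k'\RR_k\xx_k,\qquad\gamma_k=\tr\s\RR_k,\qquad\beta_k=\frac{1}{1+q_k},\qquad\beta_k^*=\frac1{1+\gamma_k}.
$$
Then $\RR\xx_k=\beta_k\RR_k\xx_k$ and $\beta_k=1-\xx_k'\RR\xx_k$. It follows that $n^{-1}\sum_k\beta_k=1-h$ and $|\beta_k|\leq1+|\xx_k|^2$. We also have $|\gamma_k|\leq1/64$ and
\begin{equation}
\label{beta_diff}
\beta_k^*-\beta_k=\beta_k\beta_k^*(q_k-\gamma_k).
\end{equation}

We first bound $F=\norm{\s^{1/2}\RR_1\s^{1/2}}_F$. Let $\sss_1=\sss-\xx\xx'$, and let $|\RR_1|$ be obtained from $\RR_1$ by taking the moduli of its eigenvalues. Expanding in an eigenbasis of $\sss_1$ shows that $F\leq\norm{\,|\RR_1|^{1/2}\s|\RR_1|^{1/2}}_F$. Insert $\s=\sss_1/n+(\s-\sss_1/n)$ and use \eqref{basic}. This gives
$$
F\leq n^{-1}\sqrt{\tr\sss_1}+\norm{\dl}_F+n^{-1}|\xx|^2,\qquad\text{so that}\quad E[F^2]\leq C/n .
$$
Applying \eqref{Q} to the real and imaginary parts of $\RR_1$, we obtain
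\begin{equation}
\label{q_conc}
E|q_1-\gamma_1|^2\leq\kappa E[F^2]\leq C/n .
\end{equation}

By \eqref{beta_diff}, \eqref{q_conc} and the Cauchy--Schwarz inequality, $E|\beta_k-\beta_k^*|\leq C/\sqrt n$. Further,
$$
E|\tr\s\RR-\gamma_1|=E|\xx'\RR_1\s\RR\xx|\leq E\bigl[|\s^{1/2}\RR_1\xx|\,|\xx|\bigr]\leq(E[F^2])^{1/2}.
$$
The same bound holds for every $\gamma_k$, so $E|\beta_k^*-\beta_1^*|\leq C/\sqrt n$. Put $\bar\beta=1-\bar h$. Averaging over $k$ and using \eqref{variance}, we obtain
\begin{equation}
\label{beta_conc}
E|\bar\beta-\beta_1^*|\leq C/\sqrt n .
\end{equation}

Now let
$$
\RR_0=(n\bar\beta\s-z\bm I)^{-1}=\bar\beta^{-1}(n\s-w_{\bar h}^2\bm I)^{-1}.
$$
By \eqref{basic}, $\norm{\RR_0}\leq C/|\zeta|$ and $\norm{\s\RR_0}\leq C/\sqrt n$. We have $nh_{n\s}(w_{\bar h})=p+z\tr\RR_0$ and $\RR-\RR_0=\RR(n\bar\beta\s-\sss)\RR_0$. The observations are exchangeable, and $\xx$ is independent of $\RR_1$. Hence, with $G=z\,\xx'\RR_0\RR_1\xx$,
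\begin{align*}
\bar h-h_{n\s}(w_{\bar h})&=zE[\bar\beta\tr\RR\s\RR_0-\xx'\RR_0\RR\xx]\\
&=-z\bar\beta\,E[\xx'\RR_1\s\RR_0\RR\xx]+E[(\bar\beta-\beta_1^*)G]+E[(\beta_1^*-\beta_1)G].
\end{align*}
The first term is at most $C/\sqrt n$ in modulus, by the norm bounds. For the other two terms, note that $|G|$ and $|\beta_1G|=|z\,\xx'\RR_0\RR\xx|$ are both at most $C|\xx|^2$. The second term is at most $C/\sqrt n$ by \eqref{beta_conc}, because $\beta_1^*$ is independent of $\xx$. By \eqref{beta_diff} and \eqref{q_conc}, the third is at most $CE[|\xx|^2|q_1-\gamma_1|]\leq C/\sqrt n$. This proves \eqref{bias}.
\epf

\subsection{Proof of Lemma \ref{small}}
The sum of the $m$ largest eigenvalues of $\sss$ is at least the sum of its first $m$ diagonal entries. This gives the first claim.

For the second, let $t=\tau_m$, and write $\bm Z\bm Z'=\bm Z(\bm I-\bm B_t^2)\bm Z'+\bm Z\bm B_t^2\bm Z'$. Both terms are nonnegative definite, so
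\begin{align*}
sD_m&\leq n^{-1}\tr(\bm I-\bm B_t^2)\sss+n^{-1}\norm{\bm B_t\sss\bm B_t}_{(m)}\\
&\leq\sum_j(\tau_j-t)_++V_1+mt+\norm{\dl_t}_{(m)} .
\end{align*}
The matrix $\bm B_t\bm B_\theta^{-1}$ is a contraction, so $\norm{\dl_t}_{(m)}\leq\norm{\dl_\theta}_{(m)}$. Now apply \eqref{variational}.

For the third claim, let $\bm y=\bm B_\theta\xx$. Its covariance matrix $\s_\theta$ has trace at most $1$, and $\tr\s_\theta^2\leq\theta$. By \eqref{Q},
$$
E\bigl[|\bm y|^41\{|\bm y|^2>2\}\bigr]\leq4\Var(|\bm y|^2)\leq4\kappa\theta .
$$
Write $\dl_\theta=\dl^{(1)}+\dl^{(2)}$, the centred sample means of $\bm y\bm y'1\{|\bm y|^2>2\}$ and $\bm y\bm y'1\{|\bm y|^2\leq2\}$ respectively. Then
$$
E\norm{\dl^{(1)}}_{(k)}\leq\sqrt k\,E\norm{\dl^{(1)}}_F\leq2\sqrt{\kappa k\theta/n}.
$$
Next, $n\dl^{(2)}=\sum_i\bm M_i$ is a sum of independent centred matrices. They satisfy $\norm{\bm M_i}_F\leq4$, and $E[\bm M_i^2]\leq2\s_\theta$ in the nonnegative definite order. Expand the fourth power and use $\tr(\bm M_1\bm M_2)^2\leq\tr\bm M_1^2\bm M_2^2$. This gives
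$$
E\tr(n\dl^{(2)})^4\leq nE\tr\bm M_1^4+3n^2\tr(E[\bm M_1^2])^2\leq C(n+n^2\theta).
$$
It remains to apply $\norm{\dl^{(2)}}_{(k)}\leq k^{3/4}\{\tr(\dl^{(2)})^4\}^{1/4}$.
\epf

\subsection{Proof of Lemma \ref{mixture}}
We change the laws of $a_1,\ldots,a_N$ from $\pi_0$ to $\pi_1$, one at a time. At the $j$th step, condition on the other $a_k$. Condition also on all columns of $\bm O$ except those belonging to $a_j$ and to $\bm I_r$.

The excepted columns span a known subspace of dimension $r+1$. The components of the observations orthogonal to this subspace are independent of the components within it, and their law does not change. Within the subspace, the covariance matrix is $\bm I+(a_j-1)\bm v\bm v'$, where $\bm v$ is a uniform unit vector. By the triangle inequality and the convexity of total variation,
$$
{\rm TV}(P_0,P_1)\leq N\,{\rm TV}(Q_0,Q_1),
$$
where $Q_i$ is the law of a sample from this rank-one model with $a_j\sim\pi_i$.

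We now use the usual second moment calculation for a rank-one spike; compare Onatski et al.\ (2013) and Cai et al.\ (2015). Let $\ell_{a,\bm v}$ be the likelihood ratio of the sample with respect to the identity covariance matrix. Under the identity covariance, for $a,\tilde a\in(0,2)$, a normal integral gives
$$
E[\ell_{a,\bm v}\,\ell_{\tilde a,\tilde{\bm v}}]=\{1-(a-1)(\tilde a-1)(\bm v'\tilde{\bm v})^2\}^{-n/2}.
$$
Expand this in a power series and average over $\bm v$ and $\tilde{\bm v}$. Let $(\cdot)_k$ denote the rising factorial, and put $\mu_k=\int(a-1)^kd(\pi_1-\pi_0)$. By the Cauchy--Schwarz inequality,
$$
4\,{\rm TV}(Q_0,Q_1)^2\leq\sum_{k>M}c_k\mu_k^2,\qquad c_k=\frac{(n/2)_k(1/2)_k}{((r+1)/2)_k\,k!}\leq\prod_{j=0}^{k-1}\frac{n+2j}{r+2j}.
$$

In case (i), $c_k\leq\max(1,n/r)^k$ and $|\mu_k|\leq2h^k$. Hence $c_k\mu_k^2\leq4\cdot16^{-k}$, and the claim follows.

In case (ii), $|(a-1)^k-(-1)^k|\leq ka$ on $[0,2]$, so $|\mu_k|\leq k\int a\,d(\pi_0+\pi_1)$. The $j$th factor of the product is at most $0.3$ for $j<n$, and at most $1-4/j$ for $j\geq n\geq6$. Thus $c_k\leq0.3^k$ for $k\leq n$, and $c_k\leq0.3^n(n/k)^4$ for $k>n$. Since $M\leq n$,
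$$
\sum_{k>M}k^2c_k\leq\sum_{k>M}k^2\,0.3^k+n^3\,0.3^n\leq C2^{-M},
$$
and the claim follows.
\epf

\subsection{Proof of Lemma \ref{pair}}
For $k$ modulo $4M$, put $\vartheta_k=\pi k/(2M)$ and $z_k=\sin^2(\vartheta_k/2)$. The Jackson kernel
$$
J(\vartheta)=\Bigl\{\frac{\sin(M\vartheta/4)}{(M/2)\sin(\vartheta/2)}\Bigr\}^4
$$
is a trigonometric polynomial of degree $M-2$. It satisfies $J(0)=1$ and $J(\vartheta_j)\leq(4/|j|)^4$ for $1\leq|j|\leq2M$. Give the point $z_k$ the weight $J(\vartheta_k-\vartheta_{k_0})$. Let $\nu_0$ collect the weights with even $k$, and let $\nu_1$ collect those with odd $k$.

The sum $\sum_k(-1)^kq(\vartheta_k)$ vanishes for every trigonometric polynomial $q$ of degree less than $2M$. Hence $\nu_0$ and $\nu_1$ have the same moments of orders $0,\ldots,M$. Their common mass lies in $[1,C]$. Let $\pi_0$ and $\pi_1$ be their normalizations. The bound on the means follows from $z_{k_0+j}\leq C(k_0+|j|)^2/M^2$ and the decay of $J$.

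We have $z_k-z_{k-1}=\sin\{\pi/(4M)\}\sin\{(2k-1)\pi/(4M)\}$. So both neighbours of $z_{k_0}$ are at distance at least $\delta=k_0/(4M^2)$ from it. The tent function
$$
(a-z_{k_0}+\delta)_+-2(a-z_{k_0})_++(a-z_{k_0}-\delta)_+
$$
therefore equals $\delta$ at $z_{k_0}$ and vanishes at the other nodes. The node $z_{k_0}$ arises only from $k=\pm k_0$, and these indices have the same parity. Thus the integrals of the tent function under $\pi_0$ and $\pi_1$ differ by at least $c\delta$. It follows that one of $t=z_{k_0}$ and $t=z_{k_0}\pm\delta$ satisfies the last inequality of the lemma. Each of these three points lies in $[z_{k_0-1},z_{k_0+1}]$, which gives the bounds on $t$.
\epf

\end{document}
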